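# On the Largest Behavioral Perturbation That Feedback Can Tolerate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven control replaces a linear time-invariant (LTI) plant by an estimate of the subspace of its length-$L$ trajectories. We determine how much uncertainty in this subspace feedback can tolerate, for minimal, strictly proper plants without constraints. Suppose we know only that each length-$L$ window of the input-output signal lies in some subspace within chordal distance $\epsilon$ of the nominal behavior. We prove that the largest $\epsilon$ admitting a causal stabilizing controller equals the Glover–McFarlane margin $b$, up to $O(1/L)$. The same limit holds within linear time-varying plants of the nominal order when the windows are $s$ samples apart, with $s\to\infty$ and $s/L\to0$. For any fixed $\epsilon<b/2$ and long windows, a stabilizing controller can be computed and verified from any estimate with error at most $\epsilon$. On a single window, we give the exact tolerable radius and a closed-form feedback law, provided the estimation error is below that radius. In contrast, subspace predictive control with redundant past data can be destabilized by an error exponentially small in the horizon whenever the plant has a pole outside the unit circle.

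## I. Introduction

Feedback allows a system to be controlled with a model too poor to predict it. In behavioral data-driven control, the model is the subspace of finite-length trajectories [2], which is used in subspace predictive control (SPC) [3] and data-enabled predictive control [4]. Its estimates come with error bounds on the Grassmannian [5]. It is therefore important to know how small such a bound must be for control to be possible.

Jin and Coulson [1] bound the open-loop error of the subspace predictor in terms of chordal distance and leave the closed loop as future work. Bharadwaj et al. [6] optimize against a chordal ball at every time step. They list closed-loop guarantees under this uncertainty, and its connection with classical robust control, as open. Padoan et al. [7, Remark 5] ask how finite-horizon distances relate to coprime factor uncertainty. Other results concern stability under sufficiently small additive noise [8], errors in approximate projectors [9], and lower bounds on statistical risk [10]. They do not identify the largest tolerable behavioral distance.

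On an infinite horizon, the optimal radius for coprime factor and gap uncertainty is classical [11]–[13]. Time-varying versions are known [14], as are limits on nonlinear control against unstructured uncertainty [15]. Koenings et al. [16] compute the classical margin from finite-horizon data. Two obstacles separate that theory from the present problem. First, a behavioral bound constrains every window separately, so a perturbation cannot draw on the energy of the whole past. Even one additional linear state puts a plant at the maximal finite-horizon gap. Second, an estimated subspace need not be causal or shift-invariant, so it need not have a coprime factorization.

We make three contributions. First, Theorem 1 shows that the tolerable behavioral distance converges to the Glover–McFarlane margin, with a converse valid for all causal controllers. Second, we construct controllers from the estimate alone: Theorem 2 treats stabilization, and Theorem 3 solves the single-window problem exactly. Both use the inertia method of indefinite quadratic control [17]. Third, Theorem 4 shows that SPC can fall exponentially short of these limits.

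Section II states the problem, and Section III determines the feedback radius. Section IV compares feedback with prediction. Section V gives two examples.

*Notation:* Boldface $\mathbf U$ denotes a subspace, $U$ an orthonormal basis, and $P=UU^\top$ its projector. Norms are Euclidean or spectral, and $\|x\|_X^2=x^\top Xx$. For subspaces of equal dimension with principal angles $\theta_i$, the chordal distance satisfies
$$d(\mathbf U,\hat{\mathbf U})=\Big(\sum_i\sin^2\theta_i\Big)^{1/2}\ge\|P-\hat P\|.$$
The misfit of a vector is $\operatorname{dist}(v,\mathbf U)=\|(I-P)v\|$. Singular values are listed in decreasing order and padded with zeros. The number of positive eigenvalues of a quadratic form $\Psi$ restricted to a subspace $E$ is $\operatorname{ind}_+(\Psi;E)$.

## II. Problem Statement

Consider the controllable and observable system
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\tag{1}$$
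with $n\ge1$ states, $m$ inputs and $p$ outputs. Put $q=m+p$ and $w(t)=(y(t),u(t))$. Samples are stacked chronologically. For $L\ge n$, the length-$L$ trajectories form a subspace $\mathbf U=\mathcal B_{[0,L-1]}\subset\mathbb R^{qL}$ of dimension $r=mL+n$ [2]. An *estimate* is any $r$-dimensional subspace $\hat{\mathbf U}\subset\mathbb R^{qL}$. Throughout, $\delta=\|P-\hat P\|$.

**Lemma 1.** *A vector $v$ belongs to some $\mathbf V$ with $d(\mathbf V,\hat{\mathbf U})\le\epsilon$ if and only if $\operatorname{dist}(v,\hat{\mathbf U})\le\epsilon\|v\|$.*

*Proof.* Necessity holds because $d$ bounds the difference of projectors. Conversely, let $v\ne0$ and choose a unit vector $e\in\hat{\mathbf U}$ with $\hat Pv\in\operatorname{span}e$. The subspace $\mathbf V=(\hat{\mathbf U}\cap e^\perp)\oplus\operatorname{span}v$ makes at most one nonzero principal angle with $\hat{\mathbf U}$. Its sine is $\operatorname{dist}(v,\hat{\mathbf U})/\|v\|$. ∎

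Fix a *stride* $s$ dividing $L$, and write $w_j=w_{[js,js+L-1]}$ for $j\ge0$. The choice $s=1$ includes every window.

**Definition 1.** A signal is *$(\hat{\mathbf U},\epsilon)$-certified* if each $w_j$ belongs to some $\mathbf V_j$ with $d(\mathbf V_j,\hat{\mathbf U})\le\epsilon$. A *controller* is any sequence of maps $(w_{[0,t-1]},y(t))\mapsto u(t)$, $t\ge L$. It *tolerates* $\epsilon$ if every certified signal that obeys it tends to zero. The *feedback radius* $\rho_s(\hat{\mathbf U})$ is the supremum of the $\epsilon\in[0,1]$ tolerated by some controller, or zero if there is none.

Every trajectory of (1) is certified when $\delta\le\epsilon$. The definition also admits nonlinear and time-varying plants.

We define $\rho_s^{\rm lin}(\hat{\mathbf U})$ in the same way for a smaller class of signals. These must come from linear time-varying plants of order $n$ with bounded coefficients, whose entire restricted behavior on each window $[js,js+L-1]$ has dimension $r$ and lies within chordal distance $\epsilon$ of $\hat{\mathbf U}$. Clearly $\rho_s\le\rho_s^{\rm lin}$.

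**Problem 1.** How large is the feedback radius, and how can a stabilizing controller be obtained from $\hat{\mathbf U}$ and $\epsilon$ alone?

## III. Feedback Radius

Let $X,Y\succ0$ be the stabilizing solutions of
$$X=C^\top C+A^\top X(I+BB^\top X)^{-1}A,\qquad Y=BB^\top+A(I+YC^\top C)^{-1}YA^\top.$$
The Glover–McFarlane margin of (1) is
$$b=\big(1+\lambda_{\max}(YX)\big)^{-1/2}.$$

**Theorem 1.** *There are constants $\tau,c$ and a sequence $e_s\to0$, depending only on (1), such that for every $L\ge n$ and every $s$ dividing $L$,*
$$b^2\Big(1-\frac{\tau s}{L}\Big)\le\rho_s(\mathbf U)^2\le b^2+\frac cL,\tag{2}$$
$$\rho_s(\mathbf U)\le\rho_s^{\rm lin}(\mathbf U)\le b+e_s.\tag{3}$$
*If $\epsilon^2<b^2(1-\tau s/L)$, one LTI controller makes all $(\mathbf U,\epsilon)$-certified signals decay exponentially. If $b^2+c/L<\epsilon^2\le1$, there is one nonlinear time-varying plant whose trajectories are certified and unbounded for every input.*

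Thus $\rho_1(\mathbf U)=b+O(1/L)$, and Section V shows that this order is attained. Both radii tend to $b$ when $s\to\infty$ and $s/L\to0$. Lemma 1 also gives $|\rho_s(\hat{\mathbf U})-\rho_s(\mathbf U)|\le\delta$.

The upper bounds use time-varying perturbations. They do not apply if the plant is additionally known to be LTI. The proof, in Section III-D, rests on the next three subsections.

### A. Misfit and innovations

Put $S=I+CYC^\top$, $K=AYC^\top S^{-1}$ and $A_K=A-KC$. The matrix $A_K$ is Schur stable. Any signal $w$ can be passed through the Kalman filter
$$\hat x(t+1)=A_K\hat x(t)+Ky(t)+Bu(t),\qquad \nu(t)=S^{-1/2}\big(y(t)-C\hat x(t)\big).\tag{4}$$
Its transfer matrix $G$ from $w$ to $\nu$ is the normalized left coprime factorization of (1). In particular, $GG^*=I$ on the unit circle [12].

**Lemma 2.** *There is a nonnegative, nonincreasing sequence $\pi_i$, depending only on (1), with $\tau:=\sum_{i\ge0}\pi_i<\infty$ and the following property. For every $L\ge n$, signal, filter state and time $t$,*
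$$\sum_{i=0}^{L-1}(1-\pi_i)\|\nu(t+i)\|^2\le\operatorname{dist}(w_{[t,t+L-1]},\mathbf U)^2\le\sum_{i=0}^{L-1}\|\nu(t+i)\|^2.$$

*Proof.* Restrict all signals to the window. Then $\nu=\mathcal Gw-\Gamma\hat x(t)$, where $\mathcal G$ is a finite Toeplitz section of $G$ and $\Gamma$ has block rows $\Gamma_i=S^{-1/2}CA_K^i$. A vector $v$ belongs to $\mathbf U$ exactly when some filter state gives it zero innovations, that is, when $\mathcal Gv\in\operatorname{im}\Gamma$.

For the upper bound, extend $\nu$ by zero and put $e=G^*\nu\in\ell_2(\mathbb Z)$. Then $\|e\|=\|\nu\|$ and $Ge=\nu$. On the window, $\mathcal G(w-e)\in\operatorname{im}\Gamma$, so $w-e\in\mathbf U$.

For the lower bound, $\|\mathcal G\|\le1$ gives $\operatorname{dist}(w,\mathbf U)\ge\operatorname{dist}(\nu,\operatorname{im}\Gamma)$. Observability and stability give $\Gamma^\top\Gamma\succeq c_1^{-1}I$ and $\|\Gamma_i\|\le c_2\lambda^i$ with $\lambda<1$, uniformly in $L\ge n$. By Cauchy–Schwarz, the projection of $\nu$ onto $\operatorname{im}\Gamma$ has squared norm at most
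$$c_1\Big\|\sum_i\Gamma_i^\top\nu(t+i)\Big\|^2\le\frac{c_1c_2^2}{1-\lambda}\sum_i\lambda^i\|\nu(t+i)\|^2.$$
Take $\pi_i=c_1c_2^2\lambda^i/(1-\lambda)$. ∎

The next lemma identifies a state direction that is expensive to regulate relative to the misfit it causes. The underlying Gramian formula is classical [11], [12].

**Lemma 3.** *Let $W=\sum_{i\ge0}\Gamma_i^\top\Gamma_i$. There is $\xi\in\mathbb R^n$ with $\|\xi\|_X=1$ and $\|\xi\|_W=b$.*

*Proof.* Put $Q=C^\top C$ and $A_F=(I+BB^\top X)^{-1}A$. We have $X-Q=A^\top XA_F$, $Y-BB^\top=A_KYA^\top$ and $A=A_K(I+YQ)$. Hence
$$(I+YX)A_F=A+A_KY(X-Q)=A_K(I+YX).$$
For $W'=X(I+YX)^{-1}$, it follows that
$$W'-C^\top S^{-1}C=(I+QY)^{-1}(X-Q)(I+YX)^{-1}=A_K^\top W'A_K.$$
Thus $W'=W$. Take $\xi$ to be a normalized eigenvector of $YX$ for its largest eigenvalue. ∎

### B. A closed-loop inequality over windows

Equation (4) can be rewritten as
$$\hat x(t+1)=A\hat x(t)+Bu(t)+KS^{1/2}\nu(t),\qquad y(t)=C\hat x(t)+S^{1/2}\nu(t).\tag{5}$$
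We use the discrete-time Glover–McFarlane theorem in this form.

**Lemma 4** ([11], [12]). *For every $0<\gamma<b$, some proper finite-dimensional LTI controller from $y$ to $u$ internally stabilizes (5) and makes the $H_\infty$ norm from $\nu$ to $w$ smaller than $1/\gamma$.*

**Lemma 5.** *Let $0<\eta^2<b^2(1-\tau s/L)$. There are an LTI controller and constants $\omega_0>1$, $c_3$ such that every signal obeying the controller, with arbitrary outputs, satisfies*
$$\eta^2\sum_{j=0}^J\omega^j\|w_j\|^2\le\sum_{j=0}^J\omega^j\operatorname{dist}(w_j,\mathbf U)^2+c_3\|w_0\|^2\tag{6}$$
*for all $J\ge1$ and $\omega\in[1,\omega_0]$.*

*Proof.* Put $k=L/s$ and choose $\gamma<b$ with $\eta^2<\gamma^2(1-\tau/k)$. Start the filter at time $0$ and the controller of Lemma 4 at time $L$, both from zero. Let $\chi$ be their joint state. The strict bounded real lemma gives a positive definite quadratic form $V$ and $\alpha>1$ such that
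$$\alpha V(\chi(t+1))-V(\chi(t))\le\|\nu(t)\|^2-\gamma^2\|w(t)\|^2,\qquad t\ge L.\tag{7}$$
Choose $\omega_0\in(1,\alpha]$ with $\eta^2\le\gamma^2(1-\omega_0^k\tau/k)$.

For $L\le t<Js+L$, the windows containing $t$ have indices
$$I_t=\{\lfloor t/s\rfloor-k+1,\ldots,\min(J,\lfloor t/s\rfloor)\}.$$
Put $a_t=\sum_{j\in I_t}\omega^j$. As $t$ increases by one, $I_t$ either stays fixed or shifts by one and possibly loses its last element. Thus $a_{t+1}\le\alpha a_t$. Multiplying (7) by $a_t$ and summing gives
$$\sum_ta_t\|\nu(t)\|^2\ge\gamma^2\sum_ta_t\|w(t)\|^2-a_LV(\chi(L)).\tag{8}$$

The offsets $t-js$, $j\in I_t$, are the largest $|I_t|$ of the $k$ offsets that $t$ can have in a window. Since $\pi_i$ is nonincreasing, its mean over them is at most $\tau/k$. Therefore
$$\sum_{j\in I_t}\omega^j(1-\pi_{t-js})\ge(1-\omega^k\tau/k)\,a_t\ge(\eta^2/\gamma^2)\,a_t.\tag{9}$$

Sum the lower bound of Lemma 2 with weights $\omega^j$, and apply (9) and then (8). The terms with $t<L$, and the term $a_LV(\chi(L))$, are quadratic forms in $w_0$ bounded uniformly in $J$ and $\omega$. This proves (6). ∎

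### C. Perturbations that defeat feedback

The first construction displaces the state along $\xi$ at every step. The sign of each displacement is chosen after the input, so the controller cannot benefit from cross terms.

**Lemma 6.** *There is a constant $c$, depending only on (1), with the following property. If $b^2+c/L<\epsilon^2\le1$, some strictly causal nonlinear time-varying plant has only unbounded trajectories, and all of them are $(\mathbf U,\epsilon)$-certified with stride one.*

*Proof.* We take $c>n$, so $L>n$. Write $x^-(t+1)=Ax(t)+Bu(t)$ and consider
$$x(t+1)=x^-(t+1)+g_t\xi,\qquad \tilde x(t+1)=A_K\tilde x(t)+g_t\xi,\qquad y(t)=Cx(t),$$
with $\tilde x(0)=0$. Here $|g_t|=t+L$, and the sign is chosen so that
$$g_t\,\xi^\top\big(\epsilon^2Xx^-(t+1)-WA_K\tilde x(t)\big)\ge0.$$
If the filter starts at $x(0)$, then $\tilde x=x-\hat x$. The equations for $X$ and $W$ give
$$\|w(t)\|^2\ge\|x(t)\|_X^2-\|x^-(t+1)\|_X^2,\qquad \|\nu(t)\|^2=\|\tilde x(t)\|_W^2-\|A_K\tilde x(t)\|_W^2.$$
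Put $F(t)=\epsilon^2\|x(t)\|_X^2-\|\tilde x(t)\|_W^2$. Expanding $F(t+1)$ and using Lemma 3 and the sign rule yields
$$\epsilon^2\|w(t)\|^2-\|\nu(t)\|^2\ge F(t)-F(t+1)+(\epsilon^2-b^2)g_t^2.\tag{10}$$

The input can make $F$ arbitrarily large at the end of a window, so we taper (10) before summing. Fix a window starting at $t_0$, put $\bar g=t_0+L$, and relabel its times as $i=0,\ldots,L-1$. Within the window, $\bar g\le|g_i|\le2\bar g$. Earlier displacements are smaller, so $\tilde x(i)$ and $\nu(i)$ are $O(\bar g)$. All implicit constants depend only on (1).

Put $h=L-n$. Observability gives $c_0\ge2$ such that
$$\|x(i)\|_X^2\le c_0\Big(\sum_{l=0}^{n-1}\|w(i+l)\|^2+\bar g^2\Big),\qquad 0\le i\le h.$$
Let $\lambda=1-1/(c_0n)$ and $\phi_i=\lambda^{\max(h-i,0)}$. This sequence is nondecreasing, and its sum over the window is at most $c_0n+n$. Summation by parts gives
$$\begin{aligned}\sum_{i=0}^{L-1}(1-\phi_i)\big(F(i)-F(i+1)\big)&=(1-\phi_0)F(0)-(1-\lambda)\sum_{i=1}^h\phi_iF(i)\\&\ge-\epsilon^2\sum_{i=0}^{L-1}\phi_i\|w(i)\|^2-O(\bar g^2).\end{aligned}$$
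Multiply (10) by $1-\phi_i$ and sum. Since $\sum_i\phi_i\|\nu(i)\|^2=O(\bar g^2)$, we obtain, for a suitable $c$,
$$\sum_{i=0}^{L-1}\big(\epsilon^2\|w(i)\|^2-\|\nu(i)\|^2\big)\ge\big((\epsilon^2-b^2)L-c\big)\bar g^2.$$
The right side is positive, so Lemmas 1 and 2 show that the signal is certified. It also tends to infinity with $t_0$, so the signal is unbounded. ∎

The second construction is linear and adds no states. Let $\|x\|_{X_h}^2$ be the least energy $\sum_t\|w(t)\|^2$ of a length-$h$ trajectory starting at $x$. Standard Riccati theory gives $X_h\uparrow X$. Let $\vartheta_h$ be the largest number with $X_h\succeq\vartheta_h^2X$. Then $\vartheta_h>0$ for $h\ge n$, and $\vartheta_h\to1$.

**Lemma 7.** *If $h=\lfloor s/2\rfloor\ge n$, then $\rho_s^{\rm lin}(\mathbf U)\le b/\vartheta_h$.*

*Proof.* Fix $\epsilon>b/\vartheta_h$. Consider plants with $y=Cx$ and
$$x^-(t+1)=(A+\Delta_t)x(t)+Bu(t),$$
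$$x(t)=\begin{cases}(I+\kappa\,\xi\xi^\top X)\,x^-(t),&t\equiv h\pmod L,\\x^-(t),&\text{otherwise}.\end{cases}$$
Each window contains exactly one jump time $t_*$. It has at least $h$ samples before $t_*$ and at least $h$ samples from $t_*$ on.

Treat the jump $x(t_*)-x^-(t_*)=a\xi$ as a free variable. The restricted behavior is the image of the hyperplane $\xi^\top Xx^-(t_*)=a/\kappa$ under the linear map $(x(js),u,a)\mapsto w_j$. At $\Delta=0$, this map is injective by observability, and the functional $\xi^\top Xx^-(t_*)$ is nonzero by controllability. Hence, near $(\Delta,1/\kappa)=(0,0)$, the behavior has dimension $r$ and varies continuously.

Let $\mathbf V$ be its value at $(0,0)$. For $v\in\mathbf V$, start the filter at the true state. The innovations vanish before $t_*$ and equal $a\Gamma_i\xi$ at time $t_*+i$. Thus $\operatorname{dist}(v,\mathbf U)\le|a|b$. Since $\xi^\top Xx^-(t_*)=0$, we also have
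$$\|v\|\ge\vartheta_h\|x^-(t_*)+a\xi\|_X\ge\vartheta_h|a|.$$
The elements of $\mathbf V$ with $a=0$ form an $(r-1)$-dimensional subspace of $\mathbf U$. At most one principal angle is therefore nonzero, and $d(\mathbf V,\mathbf U)\le b/\vartheta_h<\epsilon$.

There are finitely many positions of $t_*$ in a window. Hence there are $\zeta,\kappa_0>0$ such that all windows are within distance $\epsilon$ whenever $\kappa\ge\kappa_0$ and each $\Delta_t$ has $X$-induced norm at most $\zeta$. Fix $\kappa\ge\kappa_0$ with $(1+\kappa)\zeta^L\ge2$.

Given any controller, start from $x(0)\ne0$ with zero input before time $L$. Recursively set $\Delta_t=\pm\zeta\,\xi x(t)^\top X/\|x(t)\|_X$, choosing the sign so that
$$|\xi^\top Xx^-(t+1)|\ge\zeta\|x(t)\|_X.$$
Then $\|x(t+1)\|_X\ge\zeta\|x(t)\|_X$, with an additional factor $1+\kappa$ at jumps. The state norm at least doubles every $L$ steps. For small $\zeta$, each $w_j$ determines $x(js)$ through a uniformly bounded map, so $w$ is unbounded. The resulting sequence $\Delta_t$ defines an admissible linear plant that the controller fails to stabilize. ∎

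### D. Proof of Theorem 1

Suppose $\epsilon^2<b^2(1-\tau s/L)$, and apply Lemma 5 with some $\eta>\epsilon$. By Lemma 1, certified closed-loop signals satisfy
$$(\eta^2-\epsilon^2)\sum_{j\ge0}\omega_0^j\|w_j\|^2\le c_3\|w_0\|^2.$$
This proves exponential decay and the lower bound in (2). A signal certified with stride one is certified with every stride, so Lemma 6 gives the upper bound and the last assertion. Lemma 7 gives (3), with $e_s=b/\vartheta_{\lfloor s/2\rfloor}-b$ for $s\ge2n$ and $e_s=1$ otherwise. ∎

### E. Data-dependent stabilization

The controller of Lemma 5 uses the true model. We now replace it with one computed from the estimate. Choose $\eta>\epsilon\ge0$ and an integer $J\ge4/(\eta^2-\epsilon^2)$. Put $T=Js+L$ and define on $\mathbb R^{qT}$ the form
$$\Psi(w)=J\|w_0\|^2+\sum_{j=0}^JJ^{2j/J}\Big(\|(I-\hat P)w_j\|^2-\eta^2\|w_j\|^2\Big).$$
Let $E_t$ consist of the signals vanishing before time $t$. Consider the finite test
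$$\operatorname{ind}_+(\Psi;E_t)\ge p(T-t)\quad(L\le t<T),\qquad \operatorname{ind}_+(\Psi;\mathbb R^{qT})\ge qL+p(T-L).\tag{11}$$

**Theorem 2.** *Let $\hat{\mathbf U}$ be any estimate.*

*(a) If (11) holds, a linear controller of period $Js$ can be constructed from $\Psi$ such that every $(\hat{\mathbf U},\epsilon)$-certified closed-loop signal satisfies*
$$\|w_j\|\le J\,2^{-\lfloor j/J\rfloor}\|w_0\|.$$

*(b) If $(\eta+\delta)^2<b^2(1-\tau s/L)$, then (11) holds for all sufficiently large $J$.*

*Proof.* We first show that (11) holds exactly when $\Psi$ is positive definite on the closed-loop signals of some causal linear law on $[L,T-1]$. Those signals form a subspace of dimension $qL+p(T-L)$, whose intersection with $E_t$ has dimension $p(T-t)$. This proves necessity.

For sufficiency, a positive definite subspace of $E$ can be enlarged, within its $\Psi$-orthogonal complement, to any dimension up to $\operatorname{ind}_+(\Psi;E)$. Working backward from $t=T-1$ to $L$, add $p$ basis vectors from each $E_t$. Finally add $qL$ vectors from $\mathbb R^{qT}$. Listing these groups in reverse order gives a matrix $N$ on whose image $\Psi$ is positive definite.

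The rows of $N$ belonging to $(w_0,y(L),\ldots,y(T-1))$ form a square block lower triangular matrix $N_y$. Add a small multiple of the identity to make it invertible while preserving positivity. If $N_u$ denotes the remaining rows, $N_uN_y^{-1}$ is the required causal law.

(a) Under this law, $\Psi(w)\ge0$. For a certified signal, Lemma 1 then gives
$$(\eta^2-\epsilon^2)\sum_{j=0}^JJ^{2j/J}\|w_j\|^2\le J\|w_0\|^2.$$
Hence $\|w_J\|\le\|w_0\|/2$, and $\|w_j\|\le J\|w_0\|$ for $j\le J$. Restart the law with $w_J$ in place of $w_0$ and repeat.

(b) Apply Lemma 5 with some $\eta'>\eta+\delta$. Since $\operatorname{dist}(w_j,\mathbf U)\le\operatorname{dist}(w_j,\hat{\mathbf U})+\delta\|w_j\|$, Minkowski's inequality gives
$$(\eta'-\delta)^2\sum_j\omega^j\|w_j\|^2\le\sum_j\omega^j\operatorname{dist}(w_j,\hat{\mathbf U})^2+c_3\|w_0\|^2.$$
For large $J$, we have $J\ge c_3$ and $J^{2/J}\le\omega_0$. Then $\Psi$ is positive definite on the closed-loop signals of that controller, so (11) holds. ∎

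Suppose $d(\mathbf U,\hat{\mathbf U})\le\epsilon$ and $4\epsilon^2<b^2(1-\tau s/L)$. A search over $\eta\downarrow\epsilon$ and $J\to\infty$ then ends with a verified stabilizing controller for the unknown plant. The search uses none of $A$, $B$, $C$, $b$ or $\tau$.

The proof of (a) treats each period separately. A subspace tracker may therefore supply a new estimate at each restart, provided the certificate and (11) hold for that period.

## IV. Feedback Versus Prediction

We now use the single-window setting of [1], with $L=T_{\rm ini}+T_{\rm f}$, $T_{\rm ini}\ge n$ and $T_{\rm f}\ge1$. The first $T_{\rm ini}$ samples $w_{\rm ini}$ are given. Let $U_{y_{\rm f}}$ contain the future-output rows of $U$, and let $M$ contain the other rows. The subspace predictor is $U_{y_{\rm f}}M^\dagger$, and its sensitivity in [1] is governed by $\sigma_{\min}(M)$. Under feedback, a different singular value takes this role.

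### A. The exact radius on one window

Let $\hat U_t$ contain the first $qt$ rows of $\hat U$, and define
$$\beta_t=\sigma_{mt+n}(\hat U_t),\qquad \beta(\hat{\mathbf U})=\min_{T_{\rm ini}\le t<L}\beta_t.$$
The same singular values are obtained from the rows of $\hat P$. Thus $\beta$ is independent of the basis, and Weyl's inequality gives $|\beta(\hat{\mathbf U})-\beta(\mathbf U)|\le\delta$.

A *plan* is a vector $\hat w\in\hat{\mathbf U}$ for which $w_{\rm ini}-\hat w_{\rm ini}$ is orthogonal to the leading $mT_{\rm ini}+n$ left singular vectors of $\hat U_{T_{\rm ini}}$. When $\beta(\hat{\mathbf U})>0$, plans form an affine space of dimension $mT_{\rm f}$. With exact data, they are the continuations of $w_{\rm ini}$.

Let $Z_t$ contain the first $qt+p$ rows of $\hat U$, and let $\hat U_{u(t)}$ contain the next $m$ rows. Let $z_t$ contain the first $qt+p$ entries of $w-\hat w$. These entries are known when $u(t)$ is chosen.

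**Theorem 3.** *Suppose $\delta<\beta:=\beta(\hat{\mathbf U})$.*

*(a) For every plan $\hat w$ and every $\eta\in(\delta,\beta)$, the law*
$$u(t)=\hat u(t)+\hat U_{u(t)}\big(Z_t^\top Z_t-\eta^2I\big)^{-1}Z_t^\top z_t,\qquad T_{\rm ini}\le t<L,\tag{12}$$
*ensures $\|w-\hat w\|\le\operatorname{dist}(w,\hat{\mathbf U})/\eta$ for all output sequences. In particular, if $w\in\mathbf V$ and $d(\mathbf V,\hat{\mathbf U})\le\epsilon<\eta$, then*
$$\|w-\hat w\|\le\frac{\epsilon}{\eta-\epsilon}\|\hat w\|.$$

*(b) Let $\beta<\epsilon\le1$. For every $w_{\rm ini}$ and every causal law, the closed-loop signals that lie in subspaces within chordal distance $\epsilon$ of $\hat{\mathbf U}$ form an unbounded set.*

*Proof.* Put $\Phi=(1-\eta^2)I-\hat P$, so that $v^\top\Phi v=\operatorname{dist}(v,\hat{\mathbf U})^2-\eta^2\|v\|^2$. Cut $\hat U$ into leading rows $Z$ and trailing rows $H$. The trailing block of $\Phi$ is $(1-\eta^2)I-HH^\top$, and $H^\top H=I-Z^\top Z$. Its negative and zero eigenvalues are therefore counted by the eigenvalues of $Z^\top Z$ below and equal to $\eta^2$, respectively.

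Consider the cuts just before $y(t)$ and just before $u(t)$. At both, the leading rows of the true basis have rank $mt+n$. Hence $\sigma_{mt+n+1}(Z)\le\delta$.

(a) We also have $\sigma_{mt+n}(Z)>\eta$. Both trailing blocks are thus nonsingular, with exactly $m(L-t)$ negative eigenvalues. Complete squares backward in the order $u(L-1),y(L-1),u(L-2),\ldots$. By additivity of inertia, each input pivot is negative definite and each output pivot is positive definite. Consequently,
$$v^\top\Phi v=v_{\rm ini}^\top\Sigma v_{\rm ini}+\sum_{t=T_{\rm ini}}^{L-1}\big(\|r_t^y\|^2-\|r_t^u\|^2\big).\tag{13}$$
Each residual is an invertible scaling of the corresponding block of $v$, minus a linear function of earlier entries.

All residuals after a cut vanish exactly when the form is stationary in the trailing entries. For leading entries $z$, this stationary continuation is
$$\big((1-\eta^2)I-HH^\top\big)^{-1}HZ^\top z=H(Z^\top Z-\eta^2I)^{-1}Z^\top z.$$
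Thus (12) makes every $r_t^u$ vanish for $v=w-\hat w$.

Since $\Phi^{-1}=(\eta^2I-\hat P)/(\eta^2(1-\eta^2))$, the Schur complement in (13) is
$$\Sigma=\eta^2(1-\eta^2)\big(\eta^2I-\hat U_{T_{\rm ini}}\hat U_{T_{\rm ini}}^\top\big)^{-1}.$$
The definition of a plan gives $v_{\rm ini}^\top\Sigma v_{\rm ini}\ge0$. Hence $\eta\|v\|\le\operatorname{dist}(v,\hat{\mathbf U})=\operatorname{dist}(w,\hat{\mathbf U})$. Lemma 1 and $\|w\|\le\|v\|+\|\hat w\|$ give the last bound.

(b) Let $t_*$ be the last minimizer of $\beta_t$. Since $\beta_L=1$, we can choose $\eta\in(\beta,\epsilon)$ below all $\beta_t$ with $t_*<t\le L$. Interlacing gives $\sigma_{mt_*+n}(Z_{t_*})\ge\beta_{t_*+1}>\eta$. The elimination in (a) therefore remains valid through $u(t_*)$.

At the cut before $y(t_*)$, the trailing block has more than $m(L-t_*)$ negative eigenvalues. The pivot for $y(t_*)$ thus has a negative direction $y_-$. Fix the earlier outputs, set $y(t_*)=\mu y_-$, and choose each later output so that $r_t^y=0$ for $v=w$. These choices are causal, and the inputs from time $t_*$ on contribute only nonpositive terms. Hence $w^\top\Phi w\to-\infty$ and $\|w\|\to\infty$ as $\mu\to\infty$. Lemma 1 completes the proof. ∎

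This radius does not vanish with the prediction horizon. For $t\ge n$, let $\|x\|_{Y_t^{-1}}^2$ be the least energy of a length-$t$ trajectory leading to $x$, with free initial state. The matrices $Y_t$ obey the filtering Riccati recursion and decrease to $Y$.

**Proposition 1.** *The true behavior satisfies*
$$\big(1+\lambda_{\max}(Y_{T_{\rm ini}}X)\big)^{-1/2}\le\beta(\mathbf U)\le\big(1+\lambda_{\max}(YX_{T_{\rm f}})\big)^{-1/2}.$$
*In particular, $\beta(\mathbf U)\to b$ as $T_{\rm ini},T_{\rm f}\to\infty$.*

*Proof.* Let $v\in\operatorname{im}U_t$ be a trajectory leading to the state $x$. Its least-energy extension in $\mathbf U$ has squared norm $\|U_t^\dagger v\|^2=\|v\|^2+\|x\|_{X_{L-t}}^2$. Dividing by $\|v\|^2$ and maximizing gives
$$\sigma_{mt+n}(U_t)^{-2}=1+\lambda_{\max}(Y_tX_{L-t}).$$
The bounds follow from the monotonicity of $X_h$ and $Y_t$. ∎

### B. Fragility of subspace predictive control

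At each time, SPC predicts $y^{\rm pred}=\hat U_{y_{\rm f}}\hat M^\dagger z$ from $z=(w_{\rm ini},u)$. It minimizes $\|y^{\rm pred}\|_Q^2+\|u\|_R^2$ over the future inputs $u$ and applies the first one.

**Theorem 4.** *Suppose $pT_{\rm ini}>n$, and fix any weights $Q,R\succ0$. For every $\epsilon>\sigma_{\min}(M)$, there is an estimate with $d(\mathbf U,\hat{\mathbf U})<\epsilon$ and $\hat M$ of full column rank for which the closed loop of SPC with (1) is exponentially unstable. If $A$ has spectral radius $\varrho>1$, then $\sigma_{\min}(M)\le\varrho^{-T_{\rm f}}$.*

*Proof.* List the future-output rows last, and use right singular vectors of $M$ as coordinates. Then
$$U=\begin{bmatrix}M_0&g\\F_0&f\end{bmatrix},\qquad \|g\|=\sigma_{\min}(M),\qquad M_0^\top g=0,\qquad F_0^\top f=0.$$
The matrix $M$ has full column rank, and $f\ne0$ because $U_{y_{\rm f}}\ne0$. Since $M$ has $pT_{\rm ini}-n>0$ more rows than columns, there is a unit vector $a_0\perp\operatorname{im}M$.

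For any vector $h$, put $a_\zeta=a_0+\zeta h$, let $\Pi_\zeta$ project onto $a_\zeta^\perp$, and define
$$\hat{\mathbf U}_\zeta=\operatorname{im}\begin{bmatrix}\Pi_\zeta M_0&\zeta a_\zeta\\F_0&f\end{bmatrix}.$$
At $\zeta=0$, only the last column differs from $U$, and the distance to $\mathbf U$ is $\|g\|$. For small $\zeta\ne0$, the upper block has full column rank and its two column groups are orthogonal. The predictor does not depend on the basis [1, Proposition 1]. For $z\in\operatorname{im}M$, it therefore equals
$$F_0(\Pi_\zeta M_0)^\dagger z+f\,\frac{a_\zeta^\top z}{\zeta\|a_\zeta\|^2}\ \longrightarrow\ F_0M_0^\dagger z+f\,h^\top z\qquad(\zeta\to0).\tag{14}$$
Only such $z$ occur in closed loop with (1).

Choose $h^\top z=\mu\,(u_1(t)-2u_1(t-1))$, where $u_1$ is the first input channel, and consider SPC with the limiting predictor. An input with $h^\top z=0$ achieves cost $O(\|w_{\rm ini}\|^2)$ uniformly in $\mu$. Hence the optimal gains are uniformly bounded, and
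$$|u_1(t)-2u_1(t-1)|=O(\|w_{\rm ini}\|/\mu).$$

The closed loop is a linear map on $\mathcal B_{[0,T_{\rm ini}-1]}$. Every limit point of these maps as $\mu\to\infty$ has the nonzero functional $w_{\rm ini}\mapsto u_1(t-1)$ as a left eigenvector with eigenvalue $2$. Fix $\mu$ for which the spectral radius exceeds one. By (14), this persists for small $\zeta\ne0$, and then $d(\mathbf U,\hat{\mathbf U}_\zeta)<\epsilon$.

Finally, take the free response of a possibly complex eigenvector of $A$ whose eigenvalue has modulus $\varrho$. Its output is nonzero by observability, so
$$\sigma_{\min}(M)^2\le\frac{\varrho^{2T_{\rm ini}}-1}{\varrho^{2L}-1}\le\varrho^{-2T_{\rm f}}.\qquad∎$$

## V. Numerical Examples

The values below are evaluated directly from the preceding formulas. In both examples, $s=1$.

**Unit delay.** For $y(t+1)=u(t)$, we have $X=Y=1$, $b^2=1/2$ and $A_K=0$. Lemma 2 holds with $\pi_0=1$ and all other $\pi_i=0$, so $\tau=1$.

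Now consider $y(t+1)=u(t)\pm1$, with the sign of $u(t)$ and with $y(0)=1$. Every window has energy at least $L$ and squared misfit $(L-1)/2$. Together with (2), this gives
$$\rho_1(\mathbf U)^2=\tfrac12\,(1-1/L).$$
The order $1/L$ in Theorem 1 therefore cannot be improved.

**An unstable plant.** Consider $y(t+1)=2y(t)+u(t)$ with $T_{\rm ini}=2$ and $T_{\rm f}=30$. Here $X=Y=2+\sqrt5$, $b\approx0.2298$, $Y_2=13/3$ and $A_K=(3-\sqrt5)/2$. Cauchy–Schwarz allows $\pi_i=(1+A_K)A_K^i$, so $\tau=\sqrt5$.

| Statement | Chordal distance |
|---|---|
| Some estimate destabilizes SPC (Theorem 4) | below $10^{-9}$ |
| Every estimate yields a verified stabilizing controller (Theorem 2) | up to $0.11$ |
| Feedback radius $\rho_1(\mathbf U)$ (Theorem 1) | at least $0.22$ |
| Single-window radius $\beta(\mathbf U)$ (Proposition 1) | at least $0.227$ |

The first two rows concern controllers built from the same subspace estimate. Their worst-case tolerances differ by about eight orders of magnitude.

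## VI. Conclusion

For minimal, strictly proper plants, the uncertainty that feedback can tolerate in every length-$L$ window converges to the Glover–McFarlane margin. Nonlinear and adaptive controllers do not improve this limit. On one window, the exact radius is read from the singular values of the estimate. Predicting first and optimizing afterward can be exponentially less robust.

Three questions remain open. We do not know whether the threshold $b/2$ for design from an arbitrary estimate is sharp. We have not determined the limit of $\rho_s^{\rm lin}$ at a fixed stride. Input constraints and additive online noise also lie outside the present analysis.
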